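# Convergence time of synchronous quenches in the Sherrington-Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sync-greedy quench of Erba, Behrens, Krzakala and Zdeborová flips, all at once, every spin of the Sherrington-Kirkpatrick (SK) model that opposes a local field stronger than a threshold $\kappa$. For large $\kappa$ few spins ever move, and one might expect the quench to stop after $O(\log N)$ steps. We prove that it does not. For GOE couplings and every fixed $\kappa>5/2$, the number of steps lies between $N^c$ and $N$ with high probability, for some $c(\kappa)>0$. In the same range, the backtracking entropy for transients of length $p$ stays at least $p^{-C}$ below $\log 2$. For every $\kappa>0$, the lower bound on the time holds for runs in which a positive fraction of spins never flips and back-and-forth flips are limited. Finally, for every $\kappa>0$ at which forward dynamical mean field theory (DMFT) approaches a fixed point, its flip rate and excess energy decay no faster than a power of time. The exponents are not explicit.

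## 1 Introduction

This work asks how many steps a synchronous zero-temperature quench needs before it stops. We consider the SK model, with energy density
$$e(x)=-\tfrac12\langle x,Mx\rangle,\qquad M=J/\sqrt N,\qquad \langle a,b\rangle=\frac1N\sum_i a_ib_i,\qquad x\in\{\pm1\}^N .$$
Here $J$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The diagonal is set to zero in [1]. Keeping it shifts the energy by a constant and each spin's threshold by an amount of order $N^{-1/2}$. Our finite-size results are proved for this GOE convention only.

**Fast and slow quenches.** Erba et al. [1] introduced the sync-greedy dynamics with threshold $\kappa$. Solving its forward DMFT numerically, they saw a rapid approach to a fixed point for $\kappa$ above about $0.1$, and they conjectured convergence to fixed points for all $\kappa>0$. They also measured convergence times, but did not analyse their growth with $N$ at fixed $\kappa$. Exponential relaxation is a natural guess, since a flipped spin cannot flip back until its field has changed by $2\kappa$.

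**Backtracking.** The question matters for the backtracking method [1, 2], which studies the initial conditions that converge within $p$ steps. The method is trusted when their entropy is close to $\log2$. One would therefore like to know how quickly that value can be approached as $p$ grows.

**Main results.**

- For every fixed $\kappa>5/2$, the convergence time is polynomial in $N$, and the backtracking entropy approaches $\log 2$ at best as a power of $p$.
- For every $\kappa>0$, a run satisfying a directness condition is very unlikely to stop within $N^c$ steps. This condition is the only reason for the restriction $\kappa>5/2$ above.
- For every $\kappa>0$, forward DMFT cannot approach a fixed point faster than a power law.

The mechanism is as follows. At late times, each spin's distance to the threshold performs a random walk. The variance of each step is four times the fraction of spins that have just flipped. Because time is discrete, spins overshoot the threshold. A first-passage identity shows that every scale crossed in few steps adds a positive amount to the slope of a certain density. That density is smooth, which forces small scales to be crossed slowly.

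## 2 The sync-greedy dynamics

Let $x(1)$ be uniform and independent of $J$, and let $h(t)=Mx(t)$. Spin $i$ *flips at time $t$*, meaning $x_i(t+1)=-x_i(t)$, if and only if
$$\kappa+x_i(t)h_i(t)<0 .$$
We call the left-hand side the *margin*. Let $\delta_t$ be the fraction of spins that flip at time $t$, and $d(s,t)$ the fraction on which $x(s)$ and $x(t)$ differ. The convergence time and the annealed entropy of $(p,1)$-backtracking attractors are
$$T_N=\inf\{p\ge0:\delta_{p+1}=0\},\qquad s^{p,1}_{\rm bk}=\log2+\limsup_{N\to\infty}\frac1N\log\mathbb P(T_N\le p).$$

### 2.1 Related previous works

For $\kappa=0$, the DMFT is due to Eissfeller and Opper [3]. Bastolla and Parisi [4] argued heuristically that transients then last about $N^{2/3}$ steps. Dandi et al. [5] proved mean field equations for block updates over a bounded number of sweeps. Single-flip descent has a polynomial upper bound on its running time [6]. We know of no earlier proof of a polynomial lower bound on the number of steps of a synchronous quench of the SK model.

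Huang and Sellke [7] proved that low-degree algorithms cannot find gapped states, which are the fixed points for $\kappa<0$. That obstruction does not apply here, since for $\kappa>0$ every local minimum is already a fixed point.

The picture of local fields diffusing near a threshold is a known heuristic for single-flip dynamics [8, 9]. The closest precedent is the Hébraud-Lequeux model of amorphous solids, whose diffusion constant is proportional to its yield rate. Sollich, Olivier and Bresch [10] found by formal asymptotics that this rate decays as $t^{-2}$. Our proof derives a discrete-time model of that type from the spin glass, with errors small enough for polynomially long times.

### 2.2 Results on the convergence time

A trajectory is **$K$-direct up to time $p$** if:

- **(D1)** at least a fraction $1/K$ of the spins does not flip at any time $t<p$;
- **(D2)** $\delta_t+\dots+\delta_{p-1}\le K\,d(t,p)$ for every $t<p$.

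**Theorem 1.** For every $\kappa>0$ and $K\ge1$ there is $C$ such that, for all $p\ge2$ and $N\ge p^{2C}$,
$$\mathbb P\big(\text{the run is $K$-direct up to time $p$ and }\delta_p\le p^{-C}\big)\le \exp(-Np^{-C}).$$

**Theorem 2.** For every $\kappa>5/2$ there are $c,C>0$ such that $\mathbb P(N^c\le T_N\le N)\to1$ and
$$s^{p,1}_{\rm bk}\le\log2-p^{-C}\qquad\text{for all }p\ge2 .$$

In forward DMFT, recalled in Section 3, $\delta_t=(1-Q(t,t+1))/2$. The criterion used in [1] for convergence to a fixed point is thus $\delta_t\to0$.

**Theorem 3.** Let $\kappa>0$ be such that $\delta_t\to0$ in forward DMFT.

(i) There is $C$ such that, in forward DMFT, $\delta_t\ge t^{-C}$ for all $t\ge2$. The energy converges, and $e_{\rm fd}(t)-e_{\rm fd}(\infty)\ge\kappa t^{-C}$ for all large $t$.

(ii) Assume also that DMFT describes the whole finite-size run, in the following sense. For each fixed $t$, the empirical law of $(x_i(1),\dots,x_i(t))$ converges in probability to its DMFT law, and for each $\eta>0$,
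$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sum_{u\ge t}\delta_u>\eta\Big)=0 .$$
Then $\mathbb P(T_N\ge N^c)\to1$ for some $c>0$.

## 3 Dynamical Mean Field Theory with errors

We do not try to show that the finite system follows the DMFT solution for $N^c$ steps. Instead, we show that it is an approximate solution, and that no direct approximate solution stops quickly.

**The effective process.** Take a probability space of *sites*, with measure $|\cdot|$ and $L^2$ inner product $\langle\cdot,\cdot\rangle$, carrying $\pm1$-valued functions $x(1),\dots,x(p+1)$. Define $\delta_t$, $d(s,t)$ and directness as above. Given coefficients $V(t,s)$ for $s\le t\le p$, set
$$R_t(\omega)=\sum_{s\le t}V(t,s)\,\omega(s).$$

The *effective spin* $X$ starts from a uniform sign. It is driven by an independent centred Gaussian vector $\phi$ with covariance $\langle x(s),x(t)\rangle$, and flips at time $t$ if and only if
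$$\kappa+X(t)\big(\phi(t)+R_t(X)\big)<0. \tag{1}$$
We call $(x,V)$ an **$\varepsilon$-solution of horizon $p$** if the following hold.

- **(A1)** Let $\ell$ be an affine function of the trajectory. Let $F$ be the sure event, the event "flips at both $s$ and $t$" for some $s\le t\le p$, or the event "first flips at $t$" for some $t\le p$. Then the probabilities of $\{|\ell|>1\}\cap F$ for $x$ and for $X$ differ by at most $\varepsilon$.
- **(A2)** For $s,t\le p$ and $d=d(s,t)$,
$$\|R_t(x)\|\le10,\qquad \|R_t(x)-R_s(x)\|\le10\big(d\sqrt{\log(6/d)}+\varepsilon\big).$$

**Proposition 4.** For every $\kappa>0$ and $K\ge1$ there is $A$ such that every $K$-direct $p^{-A}$-solution of horizon $p\ge2$ has $\delta_p>p^{-A}$.

**Lemma 5.** Let $\varepsilon\in(0,1)$ and $p\ge2$. The finite-size run is an $\varepsilon$-solution of horizon $p$, for some random $V$, except with probability at most
$$\exp\Big(C_0p^2(p+\log N)-\frac{N\varepsilon^2}{C_0p^2}\Big),$$
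where $C_0$ is absolute.

Lemma 5 is proved in Appendix A and Proposition 4 in Appendix B. Theorem 1 follows by taking $\varepsilon=p^{-A}$ and then $C$ large. It remains to check directness.

**Properties of the dynamics.** Write $e(t)=e(x(t))$. For $u>t$ and $D=x(u)-x(t)$, we have $\|D\|^2=4d(t,u)$ and
$$e(t)-e(u)=\langle D,h(t)\rangle+\tfrac12\langle D,MD\rangle .$$
Let $o_t$ be the site average of the negative part of the margin at time $t$. Then $\langle D,h(t)\rangle\le2\kappa d(t,u)+2o_t$, with equality if $u=t+1$.

Suppose that $|\langle D,MD\rangle|\le\lambda\|D\|^2$ for all differences $D$ along the trajectory. Suppose also that, for one-step differences from time $t$ on, this holds with a constant $\lambda'<\kappa$. Then for $u\ge t$,
$$e(u)-e(u+1)\ge2(\kappa-\lambda')\delta_u+2o_u. \tag{2}$$
Sum over $t\le u<p$ and compare with $e(t)-e(p)\le2(\kappa+\lambda)d(t,p)+2o_t$. The term $o_t$ cancels, leaving
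$$(\kappa-\lambda')\sum_{u=t}^{p-1}\delta_u\le(\kappa+\lambda)\,d(t,p). \tag{3}$$

*Proof of Theorem 2.* Fix a small $\eta>0$. Outside an event of probability exponentially small in $N$, we have $\|M\|\le2+\eta$ and $e(1)\le\eta$. Take $\lambda=\lambda'=2+\eta$. Then (3) gives (D2). Since $e\ge-\lambda/2$, (2) gives
$$\sum_t\delta_t\le\frac{\lambda/2+\eta}{2(\kappa-\lambda)}<1,$$
where we used $\kappa>5/2$. This proves (D1) and $T_N\le N$. Now apply Theorem 1, with horizon $\lfloor N^{1/(2C)}\rfloor$ for the time and with horizon $p+1$ for the entropy, enlarging $C$ as needed. ∎

**Forward DMFT.** Here $x=X$ obeys (1), $\phi$ has covariance $Q(s,t)=\mathbb E\,x(s)x(t)$, and $h(t)=\phi(t)+R_t(x)$. The coefficient $V(t,s)$ is the derivative of $\mathbb E\,x(t)$ with respect to a shift of $\phi(s)$. The energy is $e_{\rm fd}(t)=-\frac12\mathbb E\,x(t)h(t)$. These are the equations of [1].

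*Proof of Theorem 3.* Suppose $Q$ is positive definite up to time $t$. Then $\phi(t)$ has a nondegenerate Gaussian law given $x(1),\phi(1),\dots,\phi(t-1)$. Hence $x(t+1)$ is not a function of $x(1),\dots,x(t)$. By induction, $Q$ is positive definite at every horizon, and $d(s,t)>0$ for $s\neq t$.

Define linear maps on the span of the $x(t)$ by $Wx(t)=\phi(t)$ and $Mx(t)=h(t)$. Gaussian integration by parts gives $\langle R_t(x),f\rangle=\langle x(t),Wf\rangle$ for $f$ in this span. Therefore
$$\langle f,Mf'\rangle=\langle f,Wf'\rangle+\langle f',Wf\rangle$$
is symmetric, and the derivation of (2) and (3) applies.

For a unit vector $f$, the variable $Wf$ is standard Gaussian. By Jensen's inequality, the integral of $|Wf|$ over an event of probability $d$ is at most $d\sqrt{2\log(2/d)}$. This gives (A2) with $\varepsilon=0$, while (A1) is trivial. It also gives, for a difference $D$ with support of measure $d$,
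$$|\langle D,MD\rangle|\le\mu(d)\|D\|^2,\qquad \mu(d)=3\sqrt{d\log(6/d)}\le5. \tag{4}$$

*Condition (D2).* Choose $\delta_*>0$ with $\mu(\delta_*)\le\kappa/2$, and $u_0$ with $\delta_u\le\delta_*/2$ for all $u\ge u_0$. Then (3) gives (D2) for $t\ge u_0$. In particular $\sum\delta_t<\infty$, so $x(p)$ converges in $L^2$.

Its limit is not any $x(t)$. Otherwise (A2) would give $h(p)\to h(t)$, and hence $\liminf\delta_p\ge\delta_t>0$. Thus
$$d_*=\inf\{d(t,p):t<u_0,\ p>t\}>0,$$
and (D2) holds for all $t<p$ with one constant $K$.

*Condition (D1).* Almost surely, $x(t+1)=\operatorname{sign}(\phi(t)+R_t(x)+\kappa x(t))$. By induction, $V\ge0$ and each $x(t)$ is nondecreasing in $(x(1),\phi)$. By Pitt's theorem [11], nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This remains true with the independent variable $x(1)$ adjoined. Since $x(t)$ is centred, a second induction gives $Q\ge0$.

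The Sudakov-Fernique inequality and $\sum\delta_t<\infty$ show that $\phi$ is almost surely bounded. For $u$ large, $f=x(1)+\dots+x(u)$ satisfies $\langle f,x(t)\rangle\ge1/2$ for all $t$. A Cameron-Martin shift by a large multiple of $\langle f,x(\cdot)\rangle$ therefore gives $\mathbb P(\phi(t)\ge0\ \forall t)>0$. On this event, a spin with $x(1)=1$ never flips.

Proposition 4 now gives $\delta_t\ge t^{-C}$, and (2) gives the statement on the energy. This proves (i).

For (ii), note that at finite $N$ a fixed $D$ has $\langle D,MD\rangle\sim\mathcal N(0,2\|D\|^4/N)$. There are at most $(6/d)^{dN}$ differences with support fraction $d$. By a union bound, (4) holds for all of them with probability tending to one.

Let $\eta$ be less than a quarter of each of $\delta_*$, $d_*$ and the DMFT probability of never flipping. Suppose the run is within total variation $\eta$ of DMFT up to a time $t\ge u_0$, and makes at most $\eta N$ later flips. Then $\delta_u\le\delta_*$ for all $u\ge u_0$, and the other two quantities are at least half their DMFT values. So the run is $K$-direct at all horizons, with $K$ independent of $t$. Apply Theorem 1, and let $N$ and then $t$ tend to infinity. ∎

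## 4 Conclusion

A large threshold does not make the sync-greedy quench fast. For every fixed $\kappa>5/2$ it takes polynomially many steps. For every $\kappa>0$, its forward DMFT cannot approach a fixed point exponentially.

We have not determined the exponents. The analogy with [10] suggests $\delta_t\asymp t^{-2}$. Treating the last flips as a critical branching process then suggests $T_N\asymp N^{1/3}$ and $\log2-s^{p,1}_{\rm bk}\asymp p^{-3}$. These are conjectures. For $0<\kappa\le5/2$, our finite-size bound is conditional, because we have not excluded a late macroscopic avalanche that DMFT does not see.

## A Derivation of the effective process at finite size

We prove Lemma 5. We may assume $N\varepsilon^2\ge p$, since otherwise the bound is trivial.

**Gaussian conditioning.** We use the conditioning method of [12, 13], with auxiliary Gaussians as in [14]. Let $E_t$ be the span of $x(1),\dots,x(t)$, and $\Pi_t$ the projection onto it. Gram-Schmidt gives
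$$x(t)=\sum_{s\le t}\Lambda(t,s)f_s .$$
If $x(s)\in E_{s-1}$, we set $f_s=0$ and $\Lambda(\cdot,s)=0$.

Take independent vectors $g'_t\sim\mathcal N(0,I_N)$. Put $g_t=(1-\Pi_t)Mf_t+\Pi_tg'_t$ if $f_t\ne0$, and $g_t=g'_t$ otherwise. The vectors $x(1),Mf_1,\dots,Mf_{t-1}$ determine $f_t$. Given these vectors, the compression of $M$ to $E_{t-1}^\perp$ is still GOE. Hence $g_t$ is $\mathcal N(0,I_N)$ and independent of the past.

Define a linear map $R$ on $E_p$ by $Rf_s=Mf_s-g_s\in E_s$, for the nonzero $f_s$. Then, for some coefficients $V$,
$$h(t)=\sum_{s\le t}\Lambda(t,s)g_s+Rx(t),\qquad Rx(t)=\sum_{s\le t}V(t,s)x(s).$$
Each site therefore follows (1) exactly, with the independent inputs $(x_i(1),g_{1,i},\dots,g_{p,i})$. Moreover, $\Lambda\Lambda^{\mathsf T}$ is the Gram matrix of the $x(t)$.

**Condition (A1).** The coefficients depend on the inputs, so we need a bound uniform in $(\Lambda,V,\ell)$. There are at most $5p^2$ parameters. For $N$ fixed inputs, all events in (A1) are determined by the signs of at most $n=Np2^p+2^{p+2}$ affine functions of these parameters. They are the margins for every input, time and possible history, together with the values of $\ell\pm1$. These functions have at most $(2n+1)^{5p^2}$ sign patterns.

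The Vapnik-Chervonenkis inequality [15, Theorem 12.5] bounds the probability of a uniform deviation above $\varepsilon$ by $8e^{-N\varepsilon^2/32}$ times the maximal number of patterns on $N$ points. A union bound over $F$ gives (A1) with the stated probability.

**Condition (A2).** For nonzero $f_u,f_s$, the symmetry of $M$ gives
$$\langle f_u,Rf_s\rangle-\langle g_u,f_s\rangle=\begin{cases}-\langle f_u,g_s\rangle,&u<s,\\ -\langle g_u,f_s\rangle,&u>s,\\ \langle f_s,Mf_s\rangle-2\langle f_s,g_s\rangle,&u=s.\end{cases}$$
Each entry is centred Gaussian with variance at most $6/N$. Except with probability $2p^2e^{-N\varepsilon^2/(12p^2)}$, all entries are at most $\varepsilon/p$ in absolute value. In that case,
$$\|RD\|\le\Big(\sum_{u\le p}\langle g_u,D\rangle^2\Big)^{1/2}+\varepsilon\|D\|\qquad\text{for all }D\in E_p.$$

For a fixed $D\in\{0,\pm1\}^N$ with $dN$ nonzero entries, the $\langle g_u,D\rangle$ are independent $\mathcal N(0,d/N)$ variables. There are at most $(6/d)^{dN}$ such vectors. By Gaussian concentration, except with probability $Ne^{-N\varepsilon^2}$, the square root above is at most
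$$\sqrt{d/N}\,\Big(\sqrt p+\sqrt{2dN\log(6/d)+2N\varepsilon^2}\Big)\le d\sqrt{2\log(6/d)}+3\varepsilon$$
for all $d$ and all such $D$. Taking $D=x(t)$ and $D=(x(t)-x(s))/2$ proves (A2). ∎

## B Late times of the effective process

### B.1 Preliminaries

Suppose Proposition 4 fails. Then there is a sequence of $K$-direct $\varepsilon$-solutions with
$$\varepsilon\to0,\qquad p=\varepsilon^{-o(1)},\qquad \delta_p\le\varepsilon .$$
We work far along this sequence. We write $a\lesssim b$ if $a\le\varepsilon^{-o(1)}b$, uniformly in the time indices, and $a\approx b$ if $a\lesssim b\lesssim a$. Powers of $L=p\log(1/\varepsilon)$ are absorbed by this notation, so union bounds over time cost nothing. Constants $c,C$ and the notation $O(\cdot)$ depend only on $\kappa$ and $K$.

We use three standard Gaussian facts.

- *Slepian.* Split a Gaussian vector with nonnegative covariances into groups. The probability that all coordinates exceed given thresholds is at least the product of the corresponding probabilities for the groups.
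- *Sudakov-Fernique.* Decreasing the variances of all increments of a centred Gaussian process does not increase its expected maximum.
- *Cameron-Martin with Hölder's inequality.* Let $B$ be Brownian motion, and let $f(0)=0$ and $\int f'^2<\infty$. Then $\mathbb P(B-f\in\mathcal A)\ge c(f,\theta)\,\mathbb P(B\in\mathcal A)^{1+\theta}$ for every $\theta>0$.

Let $\xi$ be Gaussian white noise on the sites, so that $\mathbb E\,\xi(f)\xi(f')=\langle f,f'\rangle$, and write $\xi(S)=\xi(1_S)$. Let $G_v$ be the $\mathcal N(0,v)$ density and $\Phi$ the standard normal distribution function. Put
$$\tau_t=\delta_t+\dots+\delta_{p-1}.$$
Then $\tau_p=0$ and $\tau_1\le K$. Since $|V(1,1)|\le10$, (A1) gives $\tau_1\ge\delta_1\ge c$.

If $u\le s\le t\le p$ and $\tau_u\ge\sqrt\varepsilon$, then (A1), (A2) and Chebyshev's inequality give
$$\operatorname{Var}(\phi(t)-\phi(s))\le4\tau_u,\qquad \mathbb P\big(|R_t(X)-R_s(X)|>\lambda\big)\le\frac{C\tau_u^2\log(1/\varepsilon)}{\lambda^2}+\varepsilon. \tag{5}$$

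**Lemma 6.** If $\tau_u\ge\sqrt\varepsilon$, the probability of at least two flips in $[u,p]$ is at most $CL^4\tau_u^2$, both for $X$ and for $x$.

*Proof.* Between consecutive flips of $X$, its field changes by more than $2\kappa$. So one of the two increments in (5) exceeds $\kappa$ in absolute value. A union bound over pairs of times, using the fourth moment for $\phi$, gives $Cp^2\tau_u^2\log(1/\varepsilon)$. For $x$, apply (A1) to each pair of flip times and sum again. ∎

### B.2 The activity has no abrupt drops

**Lemma 7.** If $\tau_t\ge\sqrt\varepsilon$, the sites whose first flip occurs in $(t,p)$ have measure $\gtrsim\tau_t$. In particular, $\tau_{t+1}\gtrsim\tau_t$.

*Proof.* Let $S_u=\{x(u)\ne x(p)\}$, and let $\bar S_u\supset S_u$ be the set of sites that flip in $[u,p)$. Let $U$ be the complement of $\bar S_1$. Directness gives $|U|\ge1/K$ and $|S_u|\ge\tau_u/K$.

Realise $\phi(u)=2\xi(S_u)-\xi(1)$, and condition on $X(1)=1$. Until the first flip, the margin is
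$$m(u)=\kappa+\phi(u)+\chi(u),\qquad \chi(u)=R_u(1,\dots,1).$$
On $U$ we have $R_u(x)=x(1)\chi(u)$. Hence $|\chi(p)|\le C$ and $|\chi(u)-\chi(p)|\le\sqrt K\,\|R_u(x)-R_p(x)\|$.

Set $r_0=L^{-100}$ and $\rho=\min(\tau_t,r_0)$, so that $\rho\approx\tau_t$. Consider the event
$$\mathcal G=\big\{\xi(S_u)\ge\sqrt\rho+|\chi(u)-\chi(p)|\ \text{ for all }u\le t\big\}.$$
If $\mathcal G$ holds and $m(p)\in[-\sqrt\rho,0)$, then the first flip occurs in $(t,p]$. We bound the probability of this from below. Call $u\le t$ *late* if $\tau_u\le r_0$, and *early* otherwise.

*Late times.* Let $\mathcal G'$ be the event that the late constraints hold. For late $u$, (A2) and Lemma 6 give
$$|\chi(u)-\chi(p)|\le\tau_u^{3/4},\qquad |\bar S_u\setminus S_u|\le\tau_u^{1.9}.$$
Thus $|\xi(\bar S_u\setminus S_u)|\le\tau_u^{3/4}$ for all late $u$, except with probability $\varepsilon^9$.

The sets $\bar S_u$ are nested, so we may write $\xi(\bar S_u)=B(|\bar S_u|)$ for a Brownian motion $B$. It therefore suffices that
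$$B(w)\ge\sqrt\rho+2(Kw)^{3/4}\qquad\text{for all }w\in[\rho/K,1].$$
Without the last term, this has probability at least $c\sqrt\rho$ by reflection. That term has a square-integrable derivative on $[0,1]$. Hence $\mathbb P(\mathcal G')\gtrsim\sqrt\rho$.

*Early times.* Group these times by intervals $\tau_u\in(a,(1+\theta)a]$, with $a\ge r_0$ and a constant $\theta\le 1$. Within a group, the thresholds are at most $C_1\sqrt a$ and the variances are at least $a/K$. Also,
$$\operatorname{Var}(\xi(S_u)-\xi(S_{u'}))\le|\tau_u-\tau_{u'}|.$$
By Sudakov-Fernique, the expected maximal fall below the first variable of the group is at most $\sqrt{\theta a}$. So all constraints of the group hold with probability at least
$$\Phi\big(-(C_1+1)\sqrt K\big)-\sqrt\theta\ge c,$$
once $\theta$ is small enough. There are $O(\log L)$ groups, and the $\xi(S_u)$ have nonnegative covariances. Slepian's inequality gives $\mathbb P(\mathcal G)\ge L^{-C_2}\mathbb P(\mathcal G')$.

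*The final margin.* Let $\bar S=\bar S_u$ for the first late $u$, or $\bar S=\emptyset$ if there is none. Then $|\xi(\bar S)|\le1$ except with probability $\varepsilon^9$. The variable $\xi(\bar S_1\setminus\bar S)$ is independent of $\mathcal G'$. With $\lambda^2=2\log(4L^{C_2})$, we obtain
$$\mathbb P\big(\mathcal G,\ |\xi(\bar S_1)|\le\lambda+1\big)\ge\tfrac12L^{-C_2}\mathbb P(\mathcal G')-\varepsilon^9\gtrsim\sqrt\rho .$$

Now $m(p)=\kappa+\chi(p)-\xi(\bar S_1)-\xi(U)$. The variable $\xi(U)$ is independent of the noise on $\bar S_1$, and its variance lies in $[1/K,1]$. On the event just bounded, $m(p)\in[-\sqrt\rho,0)$ thus has conditional probability at least $c\sqrt\rho\,e^{-K(\lambda+C)^2}\gtrsim\sqrt\rho$.

So $X$ first flips in $(t,p]$ with probability $\gtrsim\tau_t$. Transfer this to $x$ by (A1), and discard time $p$ using $\delta_p\le\varepsilon$. ∎

### B.3 Reduction to a killed random walk

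Put $r=\varepsilon^{1/10}$, and define four times:

- $s$ is the first time with $\tau_s\le r^{2/3}$;
- $t_0$ is the first time with $\tau_{t_0}\le r$;
- $t_1=t_0+1$;
- $t_2$ is the first time with $\tau_{t_2}\le\tau_{t_1}/2$.

By Lemma 7, $\tau_s\approx r^{2/3}$ and $\tau_{t_0}\approx\tau_{t_1}\approx\tau_{t_2}\approx r$.

From now on, realise $\phi(u)=\xi(x(u))$. Let $\omega(u)=X(\min(u,s))$ be the history frozen at time $s$, and put
$$m(u)=\kappa+X(s)\big(\phi(u)+R_u(\omega)\big),\qquad \zeta=\inf\{u\in[s,p]:m(u)<0\}.$$
Thus $\zeta$ is the first flip of $X$ from time $s$ on, with $\inf\emptyset=\infty$. By (A1) and Lemma 6,
$$|\mathbb P(\zeta=t)-\delta_t|\lesssim r^{4/3}\quad(s\le t\le p),\qquad \mathbb P(t_1\le\zeta\le p)\lesssim r. \tag{6}$$

The next lemma shows that late flips cannot concentrate on rare histories.

**Lemma 8.** Let $t_1\le t\le p$, and let $H$ be an event determined by $\omega$. Then
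$$\mathbb P(H,\zeta=t)\lesssim r^{7/12}\,\mathbb P(H,\zeta\ge t)^{1/2}+r^9 .$$

*Proof.* Let $U'$ be the set of sites that flip exactly once in $[1,p)$, and do so in $[s,t_0)$. Lemmas 6 and 7 give $|U'|\gtrsim r^{2/3}$. Define
$$z=x(1)\Big(\frac{1_U}{|U|}-\frac{1_{U'}}{|U'|}\Big),\qquad \nu(u)=\frac{\langle z,x(u)\rangle}{\|z\|}.$$
The inner product $\langle z,x(u)\rangle$ is twice the fraction of $U'$ that flips before $u$. Hence $\nu\ge0$, with $\nu(u)=0$ for $u\le s$ and $\nu(u)=\nu_*\gtrsim r^{1/3}$ for $u\ge t_0$.

Write $\phi(u)=\phi'(u)+\nu(u)\xi(z)/\|z\|$, and let $\mathcal H=\sigma(X(1),\phi')$. Both $\omega$ and $\Delta m=m(t)-m(t-1)$ are $\mathcal H$-measurable. The variable $\gamma=X(s)\xi(z)/\|z\|$ is standard Gaussian and independent of $\mathcal H$.

Since $\nu\ge0$, we have $\{\zeta\ge t\}=\{\gamma\ge\Gamma\}$ for an $\mathcal H$-measurable $\Gamma$. The event $\zeta=t$ forces $\gamma\in[\Gamma,\Gamma+|\Delta m|/\nu_*]$. For $\Gamma\le\log(1/\varepsilon)$, use the Gaussian bound
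$$\mathbb P(\Gamma\le\gamma\le\Gamma+l\mid\mathcal H)\le l\,(1+\Gamma_+)\,\mathbb P(\gamma\ge\Gamma\mid\mathcal H).$$
For larger $\Gamma$, the probability is at most $\varepsilon$. Therefore
$$\mathbb P(H,\zeta=t)\lesssim r^{-1/3}\,\mathbb E\big[\min(1,|\Delta m|);H,\zeta\ge t\big]+\varepsilon .$$

Let $b=\mathbb P(H,\zeta\ge t)$. On $\{\zeta\ge t\}$, the histories $\omega$ and $X$ agree up to time $t$. Integrating the tails in (5) shows that the expectation is $\lesssim\sqrt r\,b+r\sqrt b+\varepsilon$. So
$$\mathbb P(H,\zeta=t)\lesssim r^{1/6}b+r^{2/3}\sqrt b+r^9 .$$
By (6), this probability is also $\lesssim r$. Finally, $\min(r,r^{1/6}b)\le r^{7/12}\sqrt b$. ∎

**Independent increments.** Let $t_1\le t<p$ and $\Delta_t=x(t+1)-x(t)$. Let $\Pi_t$ be the projection onto the span of $x(1),\dots,x(t)$. We claim that
$$\|\Pi_t\Delta_t\|\lesssim r^{7/12}. \tag{7}$$

Take a unit vector $f=\ell(x)$ in that span. By (A1), $b=\mathbb P(|\ell(X)|>\lambda)\le\min(1,\lambda^{-2})+\varepsilon$. If $X$ flips at $t$, then either $\zeta=t$, or $X$ flips twice in $[s,p]$. In the first case, apply Lemma 8 with $H=\{|\ell(\omega)|>\lambda\}$. The second case contributes $\lesssim\min(b,r^{4/3})\le r^{2/3}\sqrt b$. Transferring back to $x$ gives
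$$\big|\{|f|>\lambda,\ \Delta_t\neq0\}\big|\lesssim r^{7/12}\min(1,1/\lambda)+r^5 .$$
Integrate this over $\lambda\le1/r$, and use the bound $\lambda^{-2}$ beyond. The result is $|\langle f,\Delta_t\rangle|\lesssim r^{7/12}$, which proves (7).

Let $\gamma_t$ be $\xi((1-\Pi_t)\Delta_t)$ normalised to variance one. If that vector vanishes, take a fresh standard Gaussian instead. Each $\gamma_t$ is independent of $X(1),\phi(1),\dots,\phi(t)$ and of the earlier $\gamma_u$. With $\sigma_t=\|\Delta_t\|=2\sqrt{\delta_t}$, define a random walk by
$$Y_{t_1}=m(t_1),\qquad Y_{t+1}=Y_t+\sigma_tX(s)\gamma_t .$$
By (7), the Gaussian variable $\xi(\Delta_t)-\sigma_t\gamma_t$ has standard deviation $\lesssim r^{7/12}$.

**The memory term.** Let
$$H_0=\Big\{\max_{t_1\le t\le p}|R_t(\omega)-R_{t_1}(\omega)|>r^{13/24}\Big\},\qquad w=2r^{13/24}.$$
Outside $H_0$ and an event of probability $\varepsilon$,
$$\max_{t_1\le t\le p}|m(t)-Y_t|\le w. \tag{8}$$
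By (5), $\mathbb P(H_0,\zeta\ge p)\lesssim r^{11/12}$. By (6), the same bound holds for $\mathbb P(H_0,\zeta\ge t_1)$. Lemma 8 then gives
$$\mathbb P(H_0,\zeta=t)\lesssim r^{25/24}\qquad(t_1\le t\le p). \tag{9}$$

**Lemma 9.** Let $Y=Y_0+\sqrt v\,\gamma$, where $v\approx r$ and $\gamma$ is standard Gaussian and independent of the pair formed by $Y_0$ and an event $\mathcal E$. If $\mathbb P(\mathcal E,Y<-w)\lesssim r$, then the density $f$ of $Y$ on $\mathcal E$ satisfies
$$|f^{(j)}(y)|\lesssim r^{(1-j)/2}\qquad(y\le w,\ j=0,1,2).$$

*Proof.* With $u=(Y_0-y)/\sqrt v$,
$$|G_v^{(j)}(y-Y_0)|\le Cv^{-(j+1)/2}(1+u^2)e^{-u^2/2}.$$
This is negligible if $|u|>\log(1/\varepsilon)$. Otherwise, since $w/\sqrt v\lesssim r^{1/24}$,
$$(1+u^2)e^{-u^2/2}\lesssim\Phi(-u-2w/\sqrt v)\le\mathbb P(Y<-w\mid Y_0).$$
Integrate over $\mathcal E$. ∎

Apply the lemma to $Y_t$ for $t\ge t_2$, with $Y_0=Y_{t_1}$ and $\mathcal E=H_0^c\cap\{\zeta\ge t_1\}$. Its hypothesis follows from (6) and (8). We get
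$$\mathbb P(\mathcal E,\ |Y_t|\le w\text{ for some }t\ge t_2)\lesssim w\sqrt r\lesssim r^{25/24}.$$
So on $\mathcal E$, outside an event of this probability, $Y_t$ and $m(t)$ have the same sign for all $t\ge t_2$.

Let $\mathcal E'=H_0^c\cap\{\zeta\ge t_2\}$, which is independent of the increments of $Y$ from time $t_2$ on. Define
$$A_t=\mathcal E'\cap\{Y_u\ge0\text{ for }t_2\le u<t,\ \ Y_t<0\},\qquad \tilde\delta_t=\mathbb P(A_t).$$
Combining the sign agreement with (6) and (9), we obtain
$$|\tilde\delta_t-\delta_t|\lesssim r^{25/24}\qquad(t_2\le t\le p). \tag{10}$$
Up to this error, the variance of each step of $Y$ is four times the mass just killed.

### B.4 The killed walk cannot stop quickly

Let $v_t=4\tau_t$ be the variance remaining after time $t$, and let $q_t=\delta_t/v_t$. On $A_t$, let $O_t=-Y_t$ be the overshoot. Put $\alpha=1/150$ and
$$I_0=\{t\ge t_2:v_t\ge r^{1+5\alpha}\},\qquad I=\{t\in I_0:v_t\le r^{1+\alpha}\}.$$
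We write $\mathrm{err}$ for any quantity of absolute value $\lesssim r^{\alpha/2}$. By (10), $\tilde\delta_t/v_t=q_t+\mathrm{err}$ for $t\in I_0$.

**Step 1: overshoots.** Let $t>t_2$. On the event that the walk survives time $t-1$, $Y_t$ is a nonnegative variable plus an independent $\mathcal N(0,\sigma_{t-1}^2)$ variable. This has two consequences.

- By log-concavity of the Gaussian tail, $O_t$ given $A_t$ is stochastically dominated by $|\mathcal N(0,\sigma_{t-1}^2)|$.
- $Y_t$ is at least as likely to lie in $[0,\sigma_t]$ as in $[-\sigma_t,0)$.

From $[0,\sigma_t]$, the next step lands in $[-3\sigma_t,-\sigma_t]$ with probability at least $c$. Hence
$$\mathbb P(A_{t+1},\ \sigma_t\le O_{t+1}\le3\sigma_t)\ge c\,\mathbb P(A_t,\ O_t\le\sigma_t)\ge c'\,\tilde\delta_t\min(1,\sigma_t/\sigma_{t-1}). \tag{11}$$

**Step 2: consecutive variances are comparable.** Let $\rho_t=v_{t+1}/v_t$. By Lemma 7, $\rho_t\gtrsim1$ on $I_0$. In particular, $t+1<p$ there.

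If $t\in I_0$, $t>t_2$ and $\rho_t<1/2$, then $\sigma_t^2>v_t/2$. Equations (10) and (11) give $\rho_t\ge c\sqrt{\rho_{t-1}}+\mathrm{err}$, and the error is negligible. So $\rho_t\ge c\sqrt{\rho_{t-1}}$, which also holds trivially when $\rho_t\ge1/2$. By induction,
$$\rho_{t_2+n}\ge c^2\rho_{t_2}^{2^{-n}}.$$
Thus $v_t\approx r$ during the first $\log_2\log(1/\varepsilon)+2$ steps, so these steps precede $I$. After $\log_2\log(1/\varepsilon)$ steps, $\rho_t\ge c^2/e$. Therefore
$$v_{t-1}\le Cv_t\le C^2v_{t+1}\qquad(t\in I). \tag{12}$$

**Step 3: two estimates.** Define
$$\beta_t=\mathbb E\big[G'_{v_t}(-O_t);A_t\big]=\mathbb E\big[O_tG_{v_t}(O_t)/v_t;\,A_t\big]\ge0 .$$
For $t\in I$, we claim that
$$\beta_t+\beta_{t+1}\ge c\,q_t^{3/2}+\mathrm{err},\qquad v_t^{-3/2}\,\mathbb E[O_t;A_t]\le C\big(q_t^{3/2}+q_{t-1}^{3/2}\big)+\mathrm{err}. \tag{13}$$
The second bound follows from $\mathbb E[O_t;A_t]\le\tilde\delta_t\sigma_{t-1}$ and (12).

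For the first, at least half of the mass of $A_t$ has $O_t\le\sigma_{t-1}\le C\sqrt{v_t}$. Either half of that mass has $O_t\ge\sigma_t$, or half has $O_t\le\sigma_t$. In the first case, $\beta_t\ge c\tilde\delta_t\sigma_tv_t^{-3/2}$. In the second, (11) and (12) give the same bound for $\beta_{t+1}$.

**Step 4: first passage.** For $y\ge0$, let $F(y)$ be the density of $Y_p$ at $-y$ on $\mathcal E'$. Lemma 9, with $Y_0=Y_{t_2}$, gives $|F'|\lesssim1$ and $|F''|\lesssim r^{-1/2}$.

We use the classical decomposition according to the first passage time. A walk that ends below zero lies in some $A_t$, and the times in $I_0$ contribute
$$F_*(y)=\sum_{t\in I_0}\mathbb E\big[G_{v_t}(y-O_t);A_t\big].$$
So $F-F_*$ is nonnegative on $[0,\infty)$. By (10), its integral is $\lesssim r^{1+5\alpha}$ and its Lipschitz constant is $\lesssim1$. Hence $F-F_*\lesssim r^{(1+5\alpha)/2}$ everywhere on $[0,\infty)$. It follows that
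$$\frac{F_*(a)-F_*(0)}a=F'(0)+\mathrm{err}\qquad\text{for } r^{1+4\alpha}\le a^2\le r^{1+2\alpha}. \tag{14}$$

**Step 5: expansion.** The left side of (14) equals $\sum_{t\in I_0}\mathbb E[\psi_a(O_t,v_t);A_t]$, where
$$\psi_a(o,v)=\frac{G_v(a-o)-G_v(o)}a=\frac1a\int_0^aG_v'(y-o)\,dy .$$
For $t\in I_0\setminus I$, the summand is $\beta_t+O(\tilde\delta_t\,a\,v_t^{-3/2})=\beta_t+\mathrm{err}$.

For $t\in I$, put $k_a(v)=\min(a/\sqrt v,\sqrt v/a)$ and use
$$\psi_a(o,v)=\psi_a(0,v)+1_{\{v\ge a^2\}}G'_v(-o)+O\big(o\,v^{-3/2}k_a(v)\big). \tag{15}$$
To check (15), differentiate in $o$. When $v<a^2$, use $|G'_v|\le C/v$ in the first formula for $\psi_a$. When $v\ge a^2$, use $|G_v'''|\le C/v^2$ in the second.

Direct computation gives
$$|\psi_a(0,v)|\le\frac{Ck_a(v)}v,\qquad |\partial_v\psi_a(0,v)|\le\frac{Ck_a(v)}{v^2},\qquad \int_0^\infty\psi_a(0,v)\,dv=-1 .$$
Since $\delta_t=(v_t-v_{t+1})/4$, the first term of (15) produces a Riemann sum. By (10) and (12),
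$$\sum_{t\in I}\tilde\delta_t\,\psi_a(0,v_t)=-\frac14+O\Big(\sum_{t\in I}q_t^2k_a(v_t)\Big)+\mathrm{err}.$$
Bound the remainder in (15) using (12) and (13). Then (14) becomes
$$F'(0)+\frac14=\sum_{t\in I_0:\ v_t\ge a^2}\beta_t+O\Big(\sum_{t\in I}q_t^{3/2}k_a(v_t)\Big)+\mathrm{err}.$$

The left side does not depend on $a$. Subtract this identity at two values $b<a$, and use the first bound in (13):
$$\sum_{t:\ b^2\le v_t<a^2}q_t^{3/2}\le C\sum_{t\in I}q_t^{3/2}\big(k_a(v_t)+k_b(v_t)\big)+\mathrm{err}. \tag{16}$$
For the last index $t$ on the left, $\beta_{t+1}$ is not part of the subtracted sum. That index has $k_b(v_t)\ge c$ by (12), so its term is already bounded by the right side.

**Step 6: contradiction.** Let $n_t=|\log(v_t/r^{1+3\alpha})|$ and $u_0=\alpha\log(1/r)$. For $0<u\le u_0$, take $a^2=r^{1+3\alpha}e^u$ and $b^2=r^{1+3\alpha}e^{-u}$ in (16). This gives
$$\sum_{t\in I:\ n_t<u}q_t^{3/2}\le C_3\sum_{t\in I}q_t^{3/2}e^{-|n_t-u|/2}+\mathrm{err}.$$
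Fix a constant $\lambda\in(0,1/4]$ with $8C_3\lambda\le1/2$. Multiply by $\lambda e^{-\lambda u}$ and integrate over $(0,u_0]$. With $\Sigma=\sum_{t\in I}q_t^{3/2}e^{-\lambda n_t}$, we get
$$\Sigma-p\,e^{-\lambda u_0}\le8C_3\lambda\,\Sigma+\mathrm{err},\qquad\text{so}\qquad \Sigma\lesssim r^{\alpha\lambda}.$$

On the other hand, let $t'$ be the last time with $v_{t'}\ge r^{1+3\alpha}$. The times $t\ge t'$ with $v_t\ge v_{t'}/2$ have $n_t\le C$, by (12). Their steps carry total variance at least $v_{t'}/2$. There are at most $p$ of them, so one has $q_t\ge1/(8p)$. Hence $\Sigma\ge cp^{-3/2}\gtrsim1$.

The two bounds on $\Sigma$ contradict each other, since $r^{\alpha\lambda}$ is a fixed positive power of $\varepsilon$. This proves Proposition 4. ∎
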